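# Lambertian shape from shading with nonzero boundary data: locking and exponential lower bounds for a primal-dual scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennaji, Igbida and Nguyen solve the shape from shading equation by maximizing a volume under a forward-difference gradient constraint, using the Chambolle–Pock algorithm. They prove convergence for zero boundary data. We show that this does not extend to all compatible boundary data, even when the discrete problems are feasible. For a constant image on the unit square and a polynomial datum, the discrete solutions converge to a wrong surface, and the least mass of an optimal flow is $2^{(1+o(1))/h}$. In this example, most of the first $e^{2\lambda/h}$ iterates ($\lambda>0$) are close to an explicit surface, which moves from the viscosity solution to the wrong limit as $\lambda$ grows to $\log 2$. Here the steps satisfy the usual condition, and the steps and initial data are of polynomial size. Convergence also fails for a $C^2$-open set of surfaces whose images are rendered by forward differences. Conversely, for a continuous slope with finitely many zeros and feasible discrete problems, any vanishing tolerance that is not exponentially small restores convergence.

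**Mathematics Subject Classification.** 49L25, 65N06, 65K10, 49Q22, 60F10.

**Keywords.** Shape from shading, eikonal equation, primal-dual algorithm, locking, large deviations.

## 1. Introduction

A Lambertian surface $u$, lit and viewed from above, has brightness $\mathrm I=(1+|\nabla u|^2)^{-1/2}$. Recovering it from $\mathrm I$ and its boundary height $g$ is the Shape from Shading (SfS) problem

$$|\nabla u|=k:=\sqrt{\mathrm I^{-2}-1}\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega. \tag{1.1}$$

The classical numerical approach uses monotone schemes [15]. Ennaji, Igbida and Nguyen [5, 6] use instead the fact that the maximal subsolution maximizes $\int_\Omega u$ under the constraints $|\nabla u|\le k$ and $u=g$ on $\partial\Omega$. In [6] they discretize the gradient by forward differences and apply the Chambolle–Pock (CP) algorithm [3]. They prove convergence of the discrete surfaces and flows when $k>0$ and $g=0$ ([6], Prop. 3.2). These restrictions are presented as technical, and the limit of the boundary term for $g\ne0$ is left open ([6], Rem. 3.5).

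Nonzero data are treated by Antil *et al.* [1], for a related gradient-constrained problem and a finite element method, under the assumption that $g$ extends to a strict subsolution. This excludes a common situation in SfS. If a line of steepest descent of the surface joins two boundary points, no such extension exists.

We show that the scheme of [6] can then fail, and we determine the scale of the failure. On the unit square, take

$$k\equiv\sqrt5,\qquad g(x,y)=x-2y+x^2(1-x)y. \tag{1.2}$$

All the discrete problems are feasible. However, the constraints force their solutions to be affine on a triangle twice as large as in the continuous problem, so the limit is not the viscosity solution (Thm. 3.3). We call this *locking*. The least mass of an optimal flow is $2^{(1+o(1))/h}$ (Thm. 3.4). Under the assumption (H4) on its parameters, the CP algorithm visits a continuum of explicit surfaces on exponential time scales, and it takes $4^{(1+o(1))/h}$ steps for most iterates to approach the discrete solutions (Cor. 4.3). Locking and exponential lower bounds also hold for an open set of surfaces, when the image is rendered as in the experiments of [6] (Thm. 3.6).

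The exponential scale is optimal. If $k$ is continuous with finitely many zeros and the discrete problems are feasible, any vanishing subexponential tolerance in the constraint gives the correct limit (Thm. 3.1). Most CP iterates then also give the correct limit, provided their number is subexponential and exceeds a fixed power of $1/h$.

Non-convergence caused by an overly rigid discrete constraint is known for convexity constraints [4]. Hidden equalities in convex programs without a strictly feasible point are the subject of facial reduction [2]. Slow phases of the CP algorithm have been studied in linear and conic programming [10, 13], and early stopping is known to act as a regularization [14]. We use the proximal-point form of the algorithm [9], the monotonicity of its residual (*cf.* [12]), and Cramér's rate function for coin tossing. To our knowledge, neither the wrong limit nor the exponential time scales were known for this scheme.

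Section 2 introduces the problems and a criterion for identifying limits. Section 3 studies the discretization, and Section 4 the algorithm.

## 2. Maximization problem in continuous and discrete setting

### Notations

Throughout, $\Omega=(0,1)^2$, $\mathbf x=(x,y)$ and $h=1/n$. Grid functions are defined at the nodes $(ih,jh)$, $0\le i,j\le n$, and continuous functions are identified with their nodal values. We write $X_g$ and $X_0$ for the grid functions equal to $g$ and to $0$ on the boundary. Vector fields, and in particular

$$(\nabla_hv)_{i,j}=(D_1v,D_2v)_{i,j}=\frac1h\,(v_{i+1,j}-v_{i,j},\ v_{i,j+1}-v_{i,j}),$$

are defined for $0\le i,j\le n-1$. Scalar products, the associated norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ carry the weight $h^2$. The adjoint of $\nabla_h$ on $X_0$ is $-\mathrm{div}_h$, where at interior nodes

$$(\mathrm{div}_h\phi)_{i,j}=\frac1h\,(\phi^1_{i,j}-\phi^1_{i-1,j}+\phi^2_{i,j}-\phi^2_{i,j-1}).$$

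One has $\|\nabla_h\|^2\le8/h^2$. Constants $c,C>0$ do not depend on $h$.

For $w\in X_0$,

$$\|w\|_\infty\le\|\nabla_hw\|_\infty,\qquad \|w\|_\infty^3\le8\,\|\nabla_hw\|_\infty^2\,\|w\|_1. \tag{2.1}$$

For the second inequality, let $m=\|w\|_\infty$ and $L=\|\nabla_hw\|_\infty$. Then $|w|\ge m/2$ within $m/(2Lh)$ edges of a maximum point of $|w|$, hence at no fewer than $(m/2Lh)^2$ nodes.

### 2.1. The two problems

Given discrete slopes $k^h\ge0$ and a tolerance $\delta\ge0$, set

$$\mathcal C_h(\delta)=\{v\in X_g:\ |\nabla_hv|\le k^h+\delta\},\qquad (\mathrm M)_{h,\delta}:\ \max_{v\in\mathcal C_h(\delta)}\langle1,v\rangle .$$

The scheme of [6] is $(\mathrm M)_{h,0}$, and $u_h$ denotes any of its solutions. The scheme in [6] also has constraints along the last row and column. These involve only prescribed values, hold in our examples and decouple in the algorithm, so we omit them.

We assume:

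- **(H1)** $k\in C(\overline\Omega)$ is nonnegative with finitely many zeros, and $g$ is Lipschitz;
- **(H2)** $\|k^h-k\|_\infty\to0$;
- **(H3)** $\mathcal C_h(0)\ne\emptyset$ for all small $h$.

A *subsolution* is a Lipschitz function with $|\nabla v|\le k$ a.e.

**Lemma 2.1.** *If $v_h\in\mathcal C_h(\delta_h)$ and $\delta_h\to0$, a subsequence converges uniformly to a subsolution equal to $g$ on $\partial\Omega$.*

*Proof.* The piecewise affine interpolants are bounded and equi-Lipschitz, so a subsequence converges uniformly to some $v$ with trace $g$. By summation by parts, the piecewise constant extensions of $\nabla_hv_h$ converge weakly* to $\nabla v$. The constraint passes to the limit by convexity. □

Thus (H3) implies that $g$ is compatible. In that case (see [7, 11]) the largest subsolution with trace $g$ is

$$u(\mathbf x)=\inf\Big\{g(\zeta(1))+\int_0^1k(\zeta)|\dot\zeta|\,\mathrm dt:\ \zeta\in\mathrm{Lip}([0,1];\overline\Omega),\ \zeta(0)=\mathbf x,\ \zeta(1)\in\partial\Omega\Big\}. \tag{2.2}$$

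When $k>0$, it is the unique viscosity solution of (1.1).

An *optimal flow* is a field $\phi_h$ satisfying the primal-dual optimality system ([6], (3.11)):

$$-\mathrm{div}_h\phi_h=1\ \text{ at interior nodes},\qquad \phi_h\cdot\nabla_hu_h=k^h|\phi_h|. \tag{2.3}$$

### 2.2. Limits at an exponential level

We use the conventions $\log(1/0)=\infty$ and $e^{-\infty}=0$.

**Definition 2.2.** Let $\lambda\in[0,\infty]$. A Lipschitz function $U$ with trace $g$ is the *limit at level $\lambda$* if it has the following two properties.

- **(A)** If, along a sequence $h\to0$, we have $v_h\in\mathcal C_h(\delta_h)$, $\delta_h\to0$ and $\liminf h\log(1/\delta_h)\ge\lambda$, then $\|(v_h-U)_+\|_\infty\to0$.
- **(B)** For every $\varepsilon>0$ there is $\lambda'>\lambda$ (with $\lambda'=\infty$ if $\lambda=\infty$) such that, for small $h$, some $v_h\in\mathcal C_h(e^{-\lambda'/h})$ satisfies $v_h\ge U-\varepsilon$.

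**Proposition 2.3.** *Assume (H1)–(H3), and let $U$ be the limit at level $\lambda$.*

1. *If $\delta_h\to0$ and $h\log(1/\delta_h)\to\lambda$, the solutions of $(\mathrm M)_{h,\delta_h}$ converge uniformly to $U$.*
2. *Suppose $\lambda<\infty$ and $\liminf\|u_h-U\|_\infty>0$. Then there are $c>0$, $\lambda'>\lambda$ and, for small $h$, functions $v_h\in\mathcal C_h(e^{-\lambda'/h})$ with $\langle1,v_h-u_h\rangle\ge c$. Every optimal flow then satisfies $\|\phi_h\|_1\ge c\,e^{\lambda'/h}$.*

*Proof.* (1) Let $w_h$ be a solution minus $U$. By (A), $(w_h)_+\to0$ uniformly. By (B) and optimality, $\liminf\langle1,w_h\rangle\ge0$. Hence $\|w_h\|_1\to0$, and (2.1) applies.

(2) By (A) and (2.1), $\liminf\langle1,U-u_h\rangle>0$. Property (B) with $\varepsilon$ small then provides $v_h$. By (2.3),

$$c\le\langle1,v_h-u_h\rangle=\langle\phi_h,\nabla_hv_h-\nabla_hu_h\rangle\le e^{-\lambda'/h}\|\phi_h\|_1. \qquad\square$$

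## 3. Discretization

### 3.1. Convergence with a subexponential tolerance

**Theorem 3.1.** *Under (H1)–(H3), the maximal subsolution $u$ is the limit at level $0$. In particular, the solutions of $(\mathrm M)_{h,\delta_h}$ converge uniformly to $u$ whenever $\delta_h\to0$ and $h\log(1/\delta_h)\to0$.*

*Proof.* Property (A) follows from Lemma 2.1. To prove (B), fix $\varepsilon>0$.

*Step 1: a strict subsolution.* Let $\vartheta:\mathbb R\to\mathbb R$ be 1-Lipschitz, within $\varepsilon/3$ of the identity, and constant near each of the finitely many values of $u$ on $\{k=0\}$. Then $\vartheta\circ u$ is a subsolution which is locally constant near the zeros of $k$. Extend it and $k$ by even reflections, and let $u_r$ be its mollification at scale $r$.

Choose $s\in(0,1/2)$ with $2s(\|u\|_\infty+\varepsilon)\le\varepsilon/3$, and put $\hat u=(1-2s)u_r-2\varepsilon$. For small $r$ and $h$, $\nabla_h\hat u$ vanishes on a fixed neighbourhood of the zeros of $k$. Outside it, $k\ge c$ and $|\nabla u_r|\le k+o(1)$ as $r\to0$. Fixing $r$ small, we obtain for small $h$

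$$u-3\varepsilon\le\hat u\le u-\varepsilon,\qquad|\nabla_h\hat u|\le(1-s)k^h .$$

*Step 2: a smoothed maximum.* Take $\underline u\in\mathcal C_h(0)$. Let $F(t)=\log(1+e^t)$, so that $0<F'<1$ and $0<F''\le F'$. For a constant $A$ to be chosen, set

$$v=\underline u+Ah\,F\Big(\frac{\hat u-\underline u}{Ah}\Big)\ge\hat u .$$

Fix a node and let $\theta$ be the value of $F'((\hat u-\underline u)/Ah)$ there. By the mean value theorem,

$$D_lv=D_l\underline u+\theta_l\,D_l(\hat u-\underline u),\qquad|\log(\theta_l/\theta)|\le2\bar k/A\qquad(l=1,2),$$

where $\bar k$ is a common upper bound for the $k^h$. Therefore

$$|\nabla_hv|\le(1-\theta)k^h+\theta(1-s)k^h+2\theta\,(e^{2\bar k/A}-1)\,k^h\le k^h$$

if $A$ is large, independently of $h$.

On the boundary, $\hat u-\underline u\le-\varepsilon$, so $0\le v-g\le Ahe^{-\varepsilon/(Ah)}$. Resetting the boundary values to $g$ gives an element of $\mathcal C_h(2Ae^{-\varepsilon/(Ah)})$ that lies above $u-3\varepsilon$. This proves (B). □

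**Remark 3.2.** Suppose in addition that, for a fixed $c>0$ and all small $h$, some element of $X_g$ satisfies $|\nabla_hv|\le k^h-c$. A convex combination with it removes the tolerance in (B), so $u_h\to u$. Locking therefore requires the failure of uniform strict feasibility.

### 3.2. A constant image with a wrong limit

Consider the data (1.2), with $k^h\equiv\sqrt5$. Put

$$\mathbf p=(1,-2),\qquad\ell(\mathbf x)=\mathbf p\cdot\mathbf x,\qquad w_0=(1-x)(x+y-1)_+^2,\qquad\underline u=\ell+w_0 .$$

Then $\underline u=g$ on $\partial\Omega$, and $\underline u=\ell$ on the triangle $T_\infty=\{x+y\le1\}\cap\overline\Omega$.

Define on $\overline\Omega$

$$S(x,y)=\sup_{\xi\ge0}\{\xi x-(1-y)\Lambda(\xi)\},\qquad\Lambda(\xi)=\log\frac{1+e^\xi}2 .$$

This convex function vanishes for $2x+y\le1$ and is infinite for $x+y>1$. In between,

$$S(x,y)=(1-y)\,\mathcal E\Big(\frac x{1-y}\Big),\qquad\mathcal E(r)=\log2+r\log r+(1-r)\log(1-r).$$

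For $0\le\lambda<\infty$ let $T_\lambda=\{S\le\lambda\}$. Thus $T_0=\{2x+y\le1\}\cap\overline\Omega$, and $T_\lambda=T_\infty$ for $\lambda\ge\log2$. Finally, for $\lambda\in[0,\infty]$, set

$$U_\lambda(\mathbf x)=\min_{\mathbf z\in\partial\Omega\cup T_\lambda}\big\{\underline u(\mathbf z)+\sqrt5\,|\mathbf x-\mathbf z|\big\}. \tag{3.1}$$

**Theorem 3.3.** *The data (1.2) satisfy (H1)–(H3), and $U_\lambda$ is the limit at level $\lambda$ for every $\lambda\in[0,\infty]$. Moreover $U_0=u$ and $U_{\log2}=U_\infty$, and the functions $U_\lambda$, $0\le\lambda\le\log2$, are pairwise distinct. In particular, $u_h\to U_\infty\ne u$ uniformly.*

*Proof.* For a grid function $w$, write

$$Q(w)=|\nabla_h(\ell+w)|^2-5=2\,\mathbf p\cdot\nabla_hw+|\nabla_hw|^2 .$$

*Step 1: feasibility.* At nodes with $x+y<1$ we have $\nabla_hw_0=0$. At the other nodes put $B=x+y-1$. Then

$$\nabla_hw_0=(\alpha-\beta,\alpha),\qquad\alpha=(1-x)(2B+h),\quad\beta=(B+h)^2 .$$

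Since $(1-x)+(B+h)=y+h\le1$, we have $0\le\alpha\le1/2$ and $\beta\le1$. Hence

$$Q(w_0)\le-2\alpha-2\beta+2\alpha^2+\beta^2\le-\alpha-\beta.$$

It follows that

$$|\nabla_hw_0|\le-2Q(w_0)\ \text{ everywhere},\qquad Q(w_0)\le-(x+y-1+h)^2\ \text{ if }x+y\ge1. \tag{3.2}$$

So $\underline u\in\mathcal C_h(0)$, and $\underline u$ is $\sqrt5$-Lipschitz by Lemma 2.1.

*Step 2: the functions $U_\lambda$.* By (3.1), $U_\lambda$ is the largest $\sqrt5$-Lipschitz function equal to $\underline u$ on $\partial\Omega\cup T_\lambda$. In particular $U_\lambda\ge\underline u\ge\ell$. Every point of $T_0$ has the form $\mathbf z+t\mathbf p$, with $t\ge0$ and $\mathbf z$ on the left side, where $g=\ell$. Hence $u=\ell$ on $T_0$, and $U_0=u$.

Suppose $U_\lambda(\mathbf x)=\ell(\mathbf x)$ with $\mathbf x\in\Omega$. A minimizer $\mathbf z$ in (3.1) then satisfies $w_0(\mathbf z)=0$ and $\mathbf x=\mathbf z+t\mathbf p$ with $t\ge0$. If $\mathbf z\in\partial\Omega$, these conditions put it on the left side. Thus $\mathbf z\in T_\lambda$ in all cases. Since $\xi\le2\Lambda(\xi)$, we have $S(\mathbf z+t\mathbf p)\le S(\mathbf z)$, so $\mathbf x\in T_\lambda$. We have shown that

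$$\{U_\lambda=\ell\}\cap\Omega=T_\lambda\cap\Omega .$$

These sets are distinct for $0\le\lambda\le\log2$, because $S$ takes every value of $[0,\log2)$ in $\Omega$.

*Step 3: property (A).* Let $v_h\in\mathcal C_h(\delta)$ and $z=v_h-\ell+2\delta y$. By the Cauchy–Schwarz inequality, $\mathbf p\cdot\nabla_hz\le(\sqrt5-4)\delta\le0$. This reads

$$z_{i,j+1}\ge\tfrac12(z_{i,j}+z_{i+1,j}),\qquad0\le i,j\le n-1 .$$

As $z\ge0$ on the bottom and right sides, $z\ge0$ everywhere. Iterating from the top left corner gives

$$2\delta=z_{0,n}\ge2^{-m}\binom mi\,z_{i,n-m},\qquad0\le i\le m\le n. \tag{3.3}$$

The binomial law with parameters $m$ and $i/m$ has its mode at $i$, which gives

$$2^{-m}\binom mi\ge\frac{e^{-m\mathcal E(i/m)}}{m+1}.$$

Therefore

$$v_h-\ell\le2(n+1)\,\delta\,e^{S/h}\quad\text{at the nodes of }T_\infty\setminus T_0. \tag{3.4}$$

Now take a sequence as in (A), and let $v$ be a limit given by Lemma 2.1. Then $v\le u=U_0$, which settles the case $\lambda=0$ and gives $v\le\ell$ on $T_0$.

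Let $\lambda>0$. In the interior of $T_\infty\setminus T_0$ the function $S$ is continuous, and (3.4) gives $v\le\ell$ wherever $S<\lambda$. Such points are dense in $T_\lambda\setminus T_0$: move towards $(1/4,1/2)$, where $S=0$, and use convexity. Hence $v\le\ell$ on $T_\lambda$, and $v\le U_\lambda$.

*Step 4: creating slack outside $T_\lambda$.* Let $E\subset\Omega\setminus T_\lambda$ be compact. We claim that there are $c>0$, a number $\lambda'$ as in (B) and, for small $h$, functions

$$\hat v_h\in\mathcal C_h(e^{-\lambda'/h})\quad\text{with}\quad|\nabla_h\hat v_h|\le\sqrt5-c\ \text{ on }E. \tag{3.5}$$

If $\lambda\ge\log2$, then $\hat v_h=\underline u$ works by (3.2).

Let $\lambda<\log2$. By compactness, there are a finite set $\Xi\subset[0,\infty)$ and $\mu>\lambda$ such that

$$L:=\max_{\xi\in\Xi}L_\xi>0\ \text{ on }E,\qquad L_\xi=\xi x-(1-y)\Lambda(\xi)-\mu .$$

Put $\bar\xi=\max\Xi$ and

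$$Z=1+\sum_{\xi\in\Xi}e^{L_\xi/h},\qquad\Phi=h\log Z .$$

Then $L_+\le\Phi\le C$ and $0\le D_1\Phi\le\bar\xi$. By the definition of $\Lambda$, we have $Z_{i,j+1}=\frac12(Z_{i,j}+Z_{i+1,j})$, that is, $D_2\Phi=\Lambda(D_1\Phi)$. Consequently

$$\mathbf p\cdot\nabla_h\Phi=-2\log\cosh(D_1\Phi/2)\le-c\,|\nabla_h\Phi|^2 .$$

We next correct the boundary values. Let $\chi=y(1-x)$ and $\Psi=\chi\Phi$. Then

$$\nabla_h\Psi=\chi\nabla_h\Phi+(-A_1,A_2),\qquad A_1=y\,\Phi(x+h,y),\quad A_2=(1-x)\,\Phi(x,y+h).$$

Since $\chi$, $A_1$ and $A_2$ are nonnegative and bounded,

$$-\mathbf p\cdot\nabla_h\Psi\ge c\chi|\nabla_h\Phi|^2+A_1+2A_2\ge c'|\nabla_h\Psi|^2 .$$

Thus, for all small $\kappa>0$, independently of $h$,

$$Q(\kappa\Psi)\le\kappa\,\mathbf p\cdot\nabla_h\Psi\le-\kappa\,yL_+ . \tag{3.6}$$

Choose $\rho>0$ such that $\lambda'':=\mu-3\bar\xi\rho>\lambda$ and $E\subset\{x>2\rho,\ y<1-\rho\}$. Set

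$$W=\min\Big(1,\frac x{2\rho}\Big)\min\Big(1,\frac{1-y}\rho\Big)\,\Psi\in X_0,\qquad\hat v_h=\underline u+\kappa W .$$

We have $|\nabla_hW|\le C$. So, by (3.2), for small $\kappa$,

$$Q(w_0+\kappa W)=Q(w_0)+Q(\kappa W)+2\kappa\nabla_hw_0\cdot\nabla_hW\le\tfrac12Q(w_0)+Q(\kappa W).$$

For $h<\rho$ we distinguish three regions.

- If $x\ge2\rho$ and $y\le1-\rho-h$, then $\nabla_hW=\nabla_h\Psi$. By (3.6), $Q(w_0+\kappa W)\le-\kappa yL_+\le0$. For small $h$ this region contains $E$, where the bound is uniformly negative.
- If $x\ge2\rho$ and $y>1-\rho-h$, then $Q(w_0+\kappa W)\le-\rho^2/2+C\kappa\le0$, once $\kappa$ is fixed small enough.
- If $x<2\rho$, then $0\le W\le Che^{-\lambda''/h}$ on the stencil. Hence $|\nabla_h\hat v_h|\le\sqrt5+Ce^{-\lambda''/h}$.

This proves (3.5) for any $\lambda'\in(\lambda,\lambda'')$.

*Step 5: property (B).* The function $f=(U_\lambda-\underline u-\varepsilon)_+$ has compact support in $\Omega\setminus T_\lambda$, and $\underline u+f=\max(\underline u,U_\lambda-\varepsilon)$ is $\sqrt5$-Lipschitz. Let $E\subset\Omega\setminus T_\lambda$ be a compact neighbourhood of this support, and let $f_r$ be the mollification of $f$ at a small scale $r$.

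Since $\nabla\underline u$ is Lipschitz,

$$|\nabla_h(\underline u+f_r)|\le\sqrt5+Cr+C_rh\quad\text{on }E,$$

while $\nabla_hf_r=0$ outside $E$ for small $r$ and $h$. With $\hat v_h$ from (3.5), put

$$v_h=(1-\theta)(\underline u+f_r)+\theta\hat v_h .$$

Choose first $\theta>0$ small, and then $r$ small with $Cr<\theta c$. For small $h$ we obtain $v_h\in\mathcal C_h(e^{-\lambda'/h})$ and $v_h\ge U_\lambda-2\varepsilon$. □

In the continuous problem, the equality $u=\ell$ propagates only along rays of direction $\mathbf p$. By (3.3), the scheme propagates it along every path of a random walk with that mean direction, however unlikely the path is.

### 3.3. The size of the optimal flows

**Theorem 3.4.** *For the data (1.2), optimal flows exist, and*

$$\lim_{h\to0}\ h\log\min\{\|\phi_h\|_1:\ \phi_h\text{ an optimal flow}\}=\log2 .$$

*Proof.* For $\lambda<\log2$ we have $u_h\to U_\infty\ne U_\lambda$. Proposition 2.3(2) gives the lower bound.

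We now construct a flow. By (3.3) with $\delta=0$, every feasible function equals $\ell$ at the nodes with $i+j\le n$. Fix these values. The remaining constraints are those with $i+j\ge n$, and there $|\nabla_h\underline u|^2\le5-h^2$ by (3.2). The reduced problem is thus strictly feasible.

The Karush–Kuhn–Tucker theorem gives a field $\phi'$, supported in $\{i+j\ge n\}$, such that $\phi'\cdot\nabla_hu_h=\sqrt5|\phi'|$ and $-\mathrm{div}_h\phi'=1$ at interior nodes with $i+j>n$. Testing with $u_h-\underline u$ yields

$$C\ge\langle1,u_h-\underline u\rangle\ge\big(\sqrt5-\sqrt{5-h^2}\big)\|\phi'\|_1 .$$

So $\|\phi'\|_1\le Ch^{-2}$, and $R=1+\mathrm{div}_h\phi'$ satisfies $\|R\|_\infty\le Ch^{-5}$.

We seek $\phi_h=\phi'+m\mathbf p$, with $m$ supported in $\{i+j<n\}$, where $\nabla_hu_h=\mathbf p$. System (2.3) holds if $m\ge0$ and

$$m_{i,j-1}=\tfrac12(m_{i,j}+m_{i-1,j})-\tfrac h2R_{i,j}\qquad(i,j\ge1,\ i+j\le n).$$

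Given a constant value $m_{0,j}=M$ on the left side, this determines $m$ row by row from the top. For $R=0$ and $M=1$, the solution satisfies $2^{-i}\le m_{i,j}\le1$ on $\{i+j<n\}$. For $M=0$, it satisfies $|m|\le\|R\|_\infty/2$. Hence $M=2^n\|R\|_\infty$ gives $m\ge0$ and $\|\phi_h\|_1\le Ch^{-5}2^n$. □

**Remark 3.5.** The dual objective in [6] is $\sqrt5\|\phi_h\|_1$ plus a boundary term, and its optimal value stays bounded. So the boundary term discussed in [6], Remark 3.5, diverges exponentially in this example.

### 3.4. An open set of surfaces

In [6], Section 4.3, images are computed from a depth map $u^*$ by forward differences. We do the same and take the true boundary heights:

$$k=|\nabla u^*|,\qquad k^h=|\nabla_hu^*|,\qquad g=u^*|_{\partial\Omega}. \tag{3.7}$$

If $u^*\in C^2(\overline\Omega)$ has finitely many critical points, then (H1)–(H3) hold, since $u^*\in\mathcal C_h(0)$.

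**Theorem 3.6.** *Let $u^*\in C^2(\overline\Omega)$ have finitely many critical points, and let $\Sigma=[x_0,1]\times[0,1]$ with $0<x_0<1$. Assume that:*

1. *$\partial_yu^*<0$ and $\partial_xu^*+\partial_yu^*<0$ on $\Sigma$;*
2. *the line of steepest descent from some interior point $\mathbf x_*$ of $\Sigma$ stays in $\Omega$ and converges to a strict local minimum point $\mathbf m\in\Omega$.*

*Then, for the data (3.7), $\liminf\|u_h-u\|_\infty>0$. There is $c>0$ such that, for small $h$, any optimal flow satisfies $\|\phi_h\|_1\ge e^{c/h}$. The assumptions hold on a nonempty open subset of $C^2(\overline\Omega)$.*

*Proof.* We first show that $w=u_h-u^*\in X_0$ vanishes on $\Sigma$ for small $h$. The constraint implies $\nabla_hu^*\cdot\nabla_hw\le0$. If $w$ vanishes on column $i+1$ and $ih\ge x_0$, this reads

$$w_{i,j+1}\ge\Big(\frac{D_1u^*+D_2u^*}{D_2u^*}\Big)_{i,j}\,w_{i,j},$$

and the coefficient is positive by (1). Then $w_{i,0}=0$ gives $w\ge0$ on column $i$, and $w_{i,n}=0$ gives $w\le0$ there. We conclude by induction from the right side.

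We next show that $u(\mathbf x_*)>u^*(\mathbf x_*)$. We have $u\ge u^*$, and the set $\Gamma=\{u=u^*\}$ is closed. It does not contain $\mathbf m$. Indeed, replacing $u^*$ by $\max(u^*,u^*(\mathbf m)+\varepsilon)$ in a small disc around $\mathbf m$ gives a subsolution when $\varepsilon$ is small.

Let $\mathbf x\in\Gamma\cap\Omega$ be noncritical, and let $B\subset\Omega$ be a closed disc centred at $\mathbf x$ on which $k>0$. By (2.2), $u(\mathbf x)$ is the infimum of $u(\zeta(1))+\int k|\dot\zeta|$ over paths in $B$ from $\mathbf x$ to $\partial B$. The infimum is attained, since $k$ is bounded below on $B$. For a minimizer,

$$u^*(\mathbf x)=u(\zeta(1))+\int k|\dot\zeta|\ \ge\ u^*(\zeta(1))+\int|\nabla u^*||\dot\zeta|\ \ge\ u^*(\mathbf x).$$

So $\zeta$ follows the line of steepest descent from $\mathbf x$, and $\zeta(1)\in\Gamma$.

The set of times at which the descent flow from $\mathbf x_*$ lies in $\Gamma$ is therefore closed and has no largest element. If it were nonempty, it would be unbounded, and $\mathbf m$ would belong to $\Gamma$. Hence $\mathbf x_*\notin\Gamma$, and $\liminf\|u_h-u\|_\infty>0$. The bound on the flows follows from Theorem 3.1 and Proposition 2.3(2).

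For the last assertion, take $x_0=1/2$, $\mathbf c=(3/8,3/4)$, $r=1/16$ and

$$u^*=\ell-\big(1-|\mathbf x-\mathbf c|^2/r^2\big)_+^3 .$$

On $\Sigma$ we have $u^*=\ell$, so (1) holds. The critical points are $\mathbf c-\sigma r\mathbf p/\sqrt5$, where $\sigma\in(0,1)$ solves $\sigma(1-\sigma^2)^2=\sqrt5\,r/6$. There are two simple roots. The smaller gives a nondegenerate minimum, and the larger a nondegenerate saddle. The descent line from $\mathbf x_*=\mathbf c+\mathbf p/4$ runs straight to the minimum.

These properties persist under small $C^2$ perturbations. The critical points are nondegenerate and interior, and the descent line enters in finite time a fixed neighbourhood that remains in the basin of the perturbed minimum. □

## 4. The primal-dual algorithm

Let $\mathcal G^*(\phi)=h^2\sum k^h_{i,j}|\phi_{i,j}|$. Starting from $\phi^0$ and $\bar u^0=u^0\in X_g$, the CP iteration for $(\mathrm M)_{h,0}$ ([6], Algorithm 1 with $\theta=1$) is

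$$\begin{aligned}
\phi^{t+1}&=\mathrm{Prox}_{\eta\mathcal G^*}(\phi^t+\eta\nabla_h\bar u^t),\\
u^{t+1}&=u^t+\tau(1+\mathrm{div}_h\phi^{t+1})\ \text{ at interior nodes},\qquad u^{t+1}\in X_g,\\
\bar u^{t+1}&=2u^{t+1}-u^t .
\end{aligned}$$

We assume that, for constants $a>0$ and $\gamma<1$ independent of $h$,

- **(H4)** $8\eta\tau\le\gamma h^2$, $\ \eta,\tau\ge h^a$, and $\|u^0\|+\|\phi^0\|\le h^{-a}$.

The letter $P$ denotes quantities $Ch^{-C'}$ that may change from line to line. They do not depend on the iteration number, and $C'$ depends only on $a$.

### 4.1. Estimates without a saddle point

The usual convergence bounds involve the norm of a dual solution, which can be exponentially large here. The following estimates do not involve it.

**Lemma 4.1.** *Assume (H1)–(H4). For every $N\ge1$,*

$$u^N\in\mathcal C_h\Big(P\sqrt{(1+\log N)/N}\Big). \tag{4.1}$$

*Moreover, for every $v\in\mathcal C_h(\delta)$ with $0\le\delta\le1$,*

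$$\frac1N\sum_{t=1}^N\langle1,v-u^t\rangle\le\frac PN+\delta P\sqrt{N(1+\log N)}. \tag{4.2}$$

*Proof.* Fix $\underline u\in\mathcal C_h(0)$, and put $w^t=u^t-\underline u$, $\psi^t=\phi^{t+1}$ and $z^t=(w^t,\psi^t)$. Let $K=\nabla_h|_{X_0}$, and let $e\in X_0$ equal $1$ at interior nodes. The function

$$J(\psi)=\mathcal G^*(\psi)-\langle\psi,\nabla_h\underline u\rangle$$

is convex, positively homogeneous and nonnegative.

With $d_t=(d_t^w,d_t^\psi)=z^{t+1}-z^t$, the iteration reads

$$d_t^w=\tau(e-K^*\psi^t),\qquad q^{t+1}:=K(2w^{t+1}-w^t)-d_t^\psi/\eta\in\partial J(\psi^{t+1}). \tag{4.3}$$

Following [9], we use the Hilbert norm

$$\|(w,\psi)\|_M^2=\|w\|^2/\tau+\|\psi\|^2/\eta-2\langle Kw,\psi\rangle.$$

By (H4), it is equivalent to the usual norm up to factors $P$. From (4.3), for every $(w,\psi)$,

$$\langle d_t,(w,\psi)\rangle_M=\langle e-K^*\psi^{t+1},w\rangle+\langle Kw^{t+1}-q^{t+1},\psi\rangle. \tag{4.4}$$

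Put $r_t=\|d_t\|_M$ and $s_t=\|d_{t+1}-d_t\|_M$. Subtract (4.4) at two consecutive times and test with $d_{t+1}$. Monotonicity of $\partial J$ gives $\langle d_{t+1}-d_t,d_{t+1}\rangle_M\le0$, and hence

$$s_t^2\le r_t^2-r_{t+1}^2. \tag{4.5}$$

Next, $|q^{t+1}+\nabla_h\underline u|\le k^h$ and $Kw^{t+1}-q^{t+1}=d_t^\psi/\eta-Kd_t^w$. Therefore

$$u^{t+1}\in\mathcal C_h(Pr_t). \tag{4.6}$$

By (H4), $\|z^0\|_M$, $J(\psi^0)$ and $r_0$ are at most $P$. Since $r_t\le r_0$, (4.6) and (2.1) give $\|w^t\|\le P$ for all $t$.

By (4.3), $\tau K^*d_t^\psi=d_t^w-d_{t+1}^w$. The subgradient inequality thus gives

$$\|d_t^\psi\|^2/\eta\le J(\psi^t)-J(\psi^{t+1})+\langle2w^{t+1}-w^t,K^*d_t^\psi\rangle\le J(\psi^t)-J(\psi^{t+1})+Ps_t .$$

For the primal increment,

$$\|d_t^w\|^2=\langle w^{t+1},d_{t+1}^w\rangle-\langle w^t,d_t^w\rangle+\langle w^{t+1},d_t^w-d_{t+1}^w\rangle,$$

and the last term is at most $Ps_t$. Summing both relations and using $J\ge0$, we get

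$$R_N:=\sum_{t<N}r_t^2\le P+P\sum_{t<N}s_t .$$

By (4.5), $\sum_{t<N}(t+1)s_t^2\le R_N$. The Cauchy–Schwarz inequality then gives $\sum_{t<N}s_t\le\sqrt{R_N(1+\log N)}$. Hence $R_N\le P(1+\log N)$. As $Nr_{N-1}^2\le R_N$, (4.1) follows from (4.6). We also obtain

$$\|\psi^t\|_1\le\|\psi^t\|\le P+P\sqrt{NR_N}\le P\sqrt{N(1+\log N)}\qquad(t\le N).$$

Finally, test (4.4) with $z^{t+1}-\hat z$, where $\hat z=(v-\underline u,0)$. Since $\langle q^{t+1},\psi^{t+1}\rangle=J(\psi^{t+1})$,

$$\begin{aligned}
\tfrac12\|z^{t+1}-\hat z\|_M^2-\tfrac12\|z^t-\hat z\|_M^2&\le\langle1,u^{t+1}-v\rangle+\langle\psi^{t+1},\nabla_hv\rangle-\mathcal G^*(\psi^{t+1})\\
&\le\langle1,u^{t+1}-v\rangle+\delta\|\psi^{t+1}\|_1 .
\end{aligned}$$

Summing over $t<N$ gives (4.2). □

### 4.2. Exponential time scales

At the exponential scale, stopping after $N$ iterations has the same effect as a tolerance $N^{-1/2}$.

**Theorem 4.2.** *Assume (H1)–(H4). There is $b$, depending only on $a$, with the following property. If $U$ is the limit at a level $\lambda<\infty$, and $N=N_h\ge h^{-b}$ satisfies $h\log N\to2\lambda$, then*

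$$\frac1N\sum_{t=1}^N\|u^t-U\|_\infty\longrightarrow0\qquad\text{as }h\to0. \tag{4.7}$$

*Proof.* Choose $b$ so large that $P\sqrt{(1+\log N)/N}\to0$ for $N\ge h^{-b}$, with $P$ from Lemma 4.1. Put $f^t=u^t-U\in X_0$ and $L_t=\|\nabla_hf^t\|_\infty$. By (4.1), for each $\varepsilon\in(0,1]$,

$$\frac1N\sum_{1\le t\le\varepsilon N}L_t\le C\varepsilon+o(1). \tag{4.8}$$

The iterates with $\varepsilon N\le t\le N$ all lie in $\mathcal C_h(\delta_h)$, where

$$\delta_h=P\sqrt{(1+\log N)/(\varepsilon N)}\to0,\qquad h\log(1/\delta_h)\to\lambda.$$

By (A), $\|(f^t)_+\|_\infty\to0$ uniformly for these $t$. The earlier iterates are controlled by (4.8) and (2.1). Since $\varepsilon$ is arbitrary, $N^{-1}\sum_t\|(f^t)_+\|_\infty\to0$.

Now apply (4.2) to the functions in (B). Its right-hand side tends to zero, because $\lambda'>\lambda$. Thus $\liminf N^{-1}\sum_t\langle1,f^t\rangle\ge0$, and so $N^{-1}\sum_t\|f^t\|_1\to0$. By (2.1), Hölder's inequality and (4.8),

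$$\frac1N\sum_t\|f^t\|_\infty\le2\Big(\frac1N\sum_tL_t\Big)^{2/3}\Big(\frac1N\sum_t\|f^t\|_1\Big)^{1/3}\to0. \qquad\square$$

**Corollary 4.3.** *Assume (H4), and let $N=N_h\ge h^{-b}$.*

1. *Under (H1)–(H3), if $h\log N\to0$, then (4.7) holds with $U=u$.*
2. *For the data (1.2), if $h\log N\to2\lambda<\infty$, then (4.7) holds with $U=U_\lambda$. In this regime, $N^{-1}\sum_{t=1}^N\|u^t-u_h\|_\infty\to0$ if and only if $2\lambda\ge\log4$.*
3. *For the data of Theorem 3.6, there is $c>0$ such that $N^{-1}\sum_{t=1}^N\|u^t-u_h\|_\infty\ge c$ whenever $h$ is small and $N\le e^{c/h}$.*

*Proof.* Parts (1) and (2) follow from Theorems 3.1, 3.3 and 4.2. For (3), insert in (4.2) the function $v_h$ given by Proposition 2.3(2) at level $0$. For $h^{-b}\le N\le e^{\lambda'/h}$, this yields $N^{-1}\sum_t\langle1,u^t-u_h\rangle\ge c-o(1)$. □

**Remark 4.4.** In finite dimension, the CP iterates converge to a saddle point if one exists and $\eta\tau\|\nabla_h\|^2<1$ ([3], Thm. 1). By Theorem 3.4, this applies to the data (1.2). Hence

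$$\lim_{h\to0}\ \lim_{t\to\infty}u^t=U_\infty\ne u,$$

although most of the first $\lceil h^{-b}\rceil$ iterates are close to $u$.

## 5. Conclusions, comments and extensions

For $g=0$, the method of [6] is justified by combining convergence of the algorithm with convergence of the discretization. This argument cannot cover all compatible boundary data, since the discrete surfaces may have the wrong limit and the discrete flows may blow up. Under (H1)–(H4) the method is nevertheless correct when stopped in the range of Corollary 4.3(1). By Theorem 3.3 and Corollary 4.3(2), neither the subexponential tolerance nor the subexponential stopping time can be replaced by an exponential one, however small its rate.

Our results concern the square and a vertical light source. Statement (4.7) controls the averaged iterate and all but a vanishing fraction of the individual iterates; we have not proved it for every late iterate. Compatible data whose discrete problems are infeasible are also outside our analysis of the algorithm. It would be interesting to know whether the iterates lock in that case, and to compare with variational schemes built on monotone discretizations, such as [8].
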